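# On the Decoding Error of Two Non-Identical Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random word over a fixed alphabet of size $q$ is sent over two independent deletion channels. The first deletes each symbol with a small probability $p$, and the second retains each symbol with probability $\rho$. The *lazy decoder*, which returns the first output, has expected normalized Levenshtein distance $p$. We ask what fraction of this error the best decoder removes when the word is sufficiently long, and we find a phase transition at $\rho=1/q$. Uniformly for $1/q\le\rho\le1$, the fraction is $\Theta\big((\rho-1/q)^2+1/\log(1/p)\big)$. For each fixed $0<\rho<1/q$, it is $p^{\Theta(1)}$. Hence, as $p\to0$, the second channel improves the error by a constant factor if and only if its deletion probability is below $1-1/q$. For fixed $\rho<1/q$, even $o(\log(1/p))$ independent copies of the second channel leave the lazy decoder asymptotically optimal. The lower bounds on the error hold for all decoders, whatever their complexity or output length.

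## I. Introduction

A DNA storage system usually provides several noisy reads of each strand, and these reads need not be of equal quality. Suppose that one read is nearly correct and another has lost a constant fraction of its symbols. The second read contains many of the symbols that are missing from the first. This paper studies whether a decoder can put them back.

Sabary, Bar-Lev, Gershon, Yucovich, and Yaakobi [1] studied the *ML\* decoder*, which minimizes the expected normalized Levenshtein distance from the transmitted word. For a uniform binary word that loses exactly one symbol, they proved that the lazy decoder is optimal. For two channels with the same small deletion probability $p$, they gave a lower bound of about $\frac{3q-1}{q-1}p^2$ for a degraded maximum-likelihood decoder. Their first open problem is the case of different deletion probabilities $p_1,p_2$. Only a fraction $p_1p_2$ of the symbols is lost by both channels, so one might expect every $p_2<1$ to reduce the error $p_1$ by a constant factor. We show that this is false.

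The closest results for arbitrary decoders come from approximate trace reconstruction of random binary words. Chen, De, Lee, Servedio, and Sinha showed that the optimal normalized distance for $t$ identical channels is $(pt)^{\Theta(t)}$ when $pt$ is small [2], and that it is $\Theta(p)$ for one channel [3]. The constants in these bounds are unspecified, so they cannot decide whether an added channel helps. Chase and Peres [4] showed that a constant number of channels, with any fixed deletion probability below one, achieves any fixed positive error. Deletion probabilities that depend on the position or on the symbol were treated in [5].

The value $1/q$ is familiar as the limit of greedy subsequence matching [6], [7], [8]. In other problems, this limit turned out to belong to the method. Holden, Pemantle, Peres, and Zhai [9] passed it for average-case trace reconstruction. Jeong and Pernice [10] proved that uniform binary codes have positive rate at every deletion probability below one. In our problem, no decoder can pass it.

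To state the results, write $p=p_1$ and $\rho=1-p_2$, and let the optimal expected normalized distance be $(1-G)p$. For small $p$ and all sufficiently large word lengths, Theorem 20 gives

$$
G=\begin{cases}\Theta\Big((\rho-1/q)^2+\dfrac1{\log(1/p)}\Big),&\text{uniformly for }1/q\le\rho\le1,\\[2mm] p^{\Theta(1)},&\text{for each fixed }0<\rho<1/q.\end{cases}
$$

Corollary 11 gives an explicit lower bound on the error above the threshold. Theorem 10 bounds $G$ from above when there are several copies of the second channel.

Section II sets up the model. Section III computes the probability that the second output locally rules out the first as the transmitted word. Section IV applies this to the 1-deletion channel, and Section V deduces the lower bound for every decoder. Section VI constructs a matching decoder for two channels. Section VII lists open problems.

## II. Definitions and Preliminaries

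Fix $q\ge2$ and let $\Sigma_q=\{0,\dots,q-1\}$. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a word $x$ and a set $S$ of positions, $x_S$ is the subsequence of $x$ on $S$. A *factor* is a subsequence on consecutive positions. The Levenshtein distance $d_L$ counts insertions and deletions. The *embedding number* $\mathsf{Emb}(x;y)$ is the number of sets $S$ with $x_S=y$. The channel $\mathsf{Del}(p)$ deletes each symbol independently with probability $p$.

The transmitted word $x$ is uniform in $\Sigma_q^n$. The *primary channel* $\mathsf{Del}(p)$ outputs $y$. The $t\ge1$ *auxiliary channels* $\mathsf{Del}(1-\rho)$, where $0<\rho\le1$, output $w_1,\dots,w_t$. All channels are independent. A decoder knows the parameters and may return a word of any length.

**Definition 1. The gain.** The expected normalized distance of the ML\* decoder and its *gain* are

$$
\mathsf P^*_{\rm err}\triangleq\min_{\mathcal D}\frac{\mathbb E\,d_L(\mathcal D(y,w_1,\dots,w_t),x)}n,\qquad G_t\triangleq1-\frac{\mathsf P^*_{\rm err}}p .
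$$

The lazy decoder shows that $0\le G_t\le1$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $q$ and $\min\{\rho,1/q\}$, as does the meaning of "small $p$". In particular, for $\rho\ge1/q$ they depend only on $q$. We put $\delta\triangleq\rho-1/q$.

**Definition 2. The queue walk.** The *queue walk* has independent steps, equal to $+1$ with probability $a=\rho(1-1/q)$, to $-1$ with probability $b=(1-\rho)/q$, and to $0$ otherwise. Let $u_r(k)$ be the probability that the walk started at $k\ge1$ stays positive for $r$ steps, and let $u_r=u_r(1)$.

The drift of the walk is $a-b=\delta$. The following standard estimates are proved in Appendix A.

**Claim 3.**

1. $\lim_{r\to\infty}u_r=\dfrac{(q\rho-1)_+}{(q-1)\rho}$.
2. If $\rho<1/q$, then $u_r\le e^{-cr}$.
3. If $\rho\ge1/q$ and $r\ge1$, then $u_r\ge c(\delta+r^{-1/2})$ and $u_r(k)\le Ck(\delta+r^{-1/2})$.

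## III. Properties of Locked Positions

Let $S$ be the set of positions retained by an auxiliary channel. Even when $i\in S$, the same output can often be obtained without using position $i$.

**Definition 4. Locked positions.** Let $x\in\Sigma_q^N$, $S\subseteq[N]$, $i\in[N]$, $r\ge0$, and $J=[i-r,i+r]\cap[N]$. Position $i$ is *$r$-locked* if $x_{S\cap J}$ is not a subsequence of $x_{J\setminus\{i\}}$.

Position $i$ is $0$-locked exactly when $i\in S$. If the condition holds for $J$, it holds for every subinterval of $J$ that contains $i$, since an embedding on a subinterval extends by the identity.

**Example 1.** Let $x=01101$ and $i=3$. For $S=\{2,3,4\}$, position $i$ is $2$-locked, because $110$ is not a subsequence of $0101$. For $S=\{3,4\}$, it is not $1$-locked.

The next proof uses the random walk behind greedy matching, which appears in [7] and [8, Section 2].

**Lemma 5.** Let $x$ be uniform in $\Sigma_q^N$, and let $S$ contain each position independently with probability $\rho$. If $[i-r,i+r]\subseteq[N]$, then $i$ is $r$-locked with probability $\rho u_r^2$.

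*Proof:* Assume $i\in S$. An embedding that avoids $i$ moves the symbol $x_i$ either to the right, together with all later symbols, or to the left, together with all earlier ones. Hence $i$ is $r$-locked if and only if both of the following hold:

- $x_{S\cap[i,i+r]}$ is not a subsequence of $x_{[i+1,i+r]}$;
- $x_{S\cap[i-r,i]}$ is not a subsequence of $x_{[i-r,i-1]}$.

To test the first condition, perform the following *right scan*. Start with a queue that holds $x_i$. For $j=i+1,\dots,i+r$, remove the head of the queue if it equals $x_j$, and then append $x_j$ if $j\in S$. Stop if the queue is empty after a step.

If the scan stops at $j$, then $x_{S\cap[i,j]}$ has been embedded in $x_{[i+1,j]}$, so the condition fails. If the queue never empties, the scan is the greedy embedding and leaves a symbol unmatched, so the condition holds.

At each step, a removal has probability $1/q$ and an addition has probability $\rho$, independently of each other and of the past. The queue length is therefore the queue walk. The *left scan* is symmetric, and the two scans are independent given $x_i$. Each survives with probability $u_r$. ∎

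## IV. The 1-Deletion Channel with Auxiliary Outputs

In this section $x$ is uniform in $\Sigma_q^N$, where $N\ge2$, and $y$ is obtained by deleting one uniformly chosen position $I$. The auxiliary channels retain the sets $S_1,\dots,S_t$ and output $\mathbf w=(w_1,\dots,w_t)$.

Let $L_j$ be the least $r$ such that $I$ is not $r$-locked for $S_j$, with $L_j=\infty$ if there is none. Put $L=L_1+\dots+L_t$. Let $Q(\mathbf w\mid y)$ be the probability that the auxiliary channels output $\mathbf w$ when their input is $y$ instead of $x$.

**Lemma 6.** For every integer $R\ge0$,

$$\Pr\{\mathbf w\text{ received},\ L\le R\mid x,I\}\le2^{t+3R}\,Q(\mathbf w\mid y).$$

*Proof:* Fix $x$ and $I$. For each tuple $(S_j)$ with $L\le R$, choose sets $S'_j\not\ni I$ such that $x_{S'_j}=x_{S_j}$ and $S'_j$ agrees with $S_j$ outside $[I-L_j,I+L_j]$.

A tuple $(S_j')$ has at most $2^{t+3R}$ preimages. Indeed, there are $\binom{R+t}t\le2^{R+t}$ choices of $(L_j)$. These determine whether $I\in S_j$, and they leave at most $2R$ other memberships undetermined.

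Since $|S_j'|=|S_j|$, the probability of $S_j$ is at most $\rho^{|S'_j|}(1-\rho)^{N-1-|S'_j|}$. This is the probability that an auxiliary channel with input $y=x_{[N]\setminus\{I\}}$ retains exactly $S_j'$. Summing over the tuples with output $\mathbf w$ proves the lemma. ∎

Let $\sigma_N$ be the largest probability with which a decoder, possibly randomized, returns exactly $x$ from $(y,\mathbf w)$.

**Theorem 7.** For every integer $R\ge0$,

$$\sigma_N\le\Pr\{L>R\}+C\,2^{t+3R}\,\frac{\log N}N.$$

*Proof:* It suffices to consider a deterministic decoder $\mathcal D$ with outputs of length $N$. Let $\tau(y)$ be the length of the longest run of $y$. The positions of a word whose deletion gives $y$ lie in a single run, so $\mathsf{Emb}(\mathcal D(y,\mathbf w);y)\le\tau(y)+1$, as observed in [1]. By Lemma 6,

$$
\Pr\{\mathcal D(y,\mathbf w)=x,\ L\le R\}\le\frac{2^{t+3R}}{Nq^N}\sum_{y,\mathbf w}(\tau(y)+1)\,Q(\mathbf w\mid y)=\frac{2^{t+3R}}{qN}\,\mathbb E[\tau(y)+1],
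$$

where $y$ is uniform in $\Sigma_q^{N-1}$. Since $\Pr\{\tau(y)\ge r\}\le Nq^{1-r}$, the expectation is at most $C\log N$. ∎

## V. A Lower Bound for Non-Identical Deletion Channels

We return to the primary channel $\mathsf{Del}(p)$. As in the lower bound of [2], we reduce the problem to many independent small ones. We first show that sparse differences between two random words contribute almost additively to their distance.

**Lemma 8.** Let $(x^j,z^j)$, $j\in[M]$, be independent and identically distributed pairs of words in $\Sigma_q^N$. Assume that $z^j$ is uniform and that $d_L(x^j,z^j)\le2$ always. Put $\varepsilon=\Pr\{x^j\ne z^j\}$. The concatenations $x=x^1\cdots x^M$ and $z=z^1\cdots z^M$ satisfy

$$\mathbb E\,d_L(x,z)\ge2M\big(\varepsilon-C\varepsilon^2-Cq^{-N/2}\big).$$

*Proof:* We may assume that $\varepsilon$ and $q^{-N/2}$ are below a small constant, since otherwise the bound is trivial for large $C$. Call block $j$ *active* if $x^j\ne z^j$.

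Represent an optimal alignment of $x$ and $z$ as a lattice path. Its diagonal steps match equal symbols, and its other steps cost $1$ each. An *excursion* is a piece of the path between consecutive visits $(v,v)$ and $(v',v')$ to the main diagonal, other than a single diagonal step. It costs at least $2$, and we say that it *meets* the blocks that intersect $J=[v+1,v']$.

Every active block meets an excursion. Call an active block *shared* if some excursion meets both it and another active block. Then

$$d_L(x,z)\ge2(\#\text{active}-\#\text{shared}).$$

It remains to bound the probability that a given block $j$ is shared. Suppose the relevant excursion meets $m$ blocks, of which $k\ge2$ are active.

**Case 1: $m\le8k$.** There are $k$ active blocks at distance less than $8k$ from $j$. The probability of this case is at most $\sum_{k\ge2}2^{16k}\varepsilon^k\le C\varepsilon^2$.

**Case 2: $m>8k$.** Two words of equal length at distance $2$ have the forms $u\sigma vu'$ and $uv\sigma'u'$, where $\sigma,\sigma'$ are symbols. Their restrictions to a common interval therefore have distance at most $2$. By optimality, the excursion costs $d_L(x_J,z_J)\le2k$.

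Each step of cost $1$ interrupts at most one block of $x$. Thus at least $m-2-k-2k>m/2$ blocks of $x$ are contained in $J$, are inactive, and are traversed by $N$ consecutive diagonal steps. Each of these blocks has an offset $h\ne0$ such that $z_i=x_i=z_{i+h}$ for all its positions $i$. The offsets have a common sign. Their successive differences, starting from $0$, have total absolute value at most $2k\le m$.

There are at most $m$ choices for the interval of blocks, $2^m$ for the subset, and $2^m\binom{2m}m\le8^m$ for the offsets. For a fixed choice, expose $z$ from right to left if the offsets are positive, and from left to right otherwise. Each equation $z_i=z_{i+h}$ prescribes a new symbol, so all of them hold with probability at most $q^{-Nm/2}$. The probability of this case is at most $\sum_{m\ge1}m16^mq^{-Nm/2}\le Cq^{-N/2}$. ∎

**Lemma 9.** Let $p$ be small, $N=\lceil p^{-1/2}\rceil$, and $n\ge1/p$. Then $G_t\le\sigma_N+C\sqrt p$.

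*Proof:* Split $x$ into $M=\lfloor n/N\rfloor$ blocks of length $N$ and a remainder. Reveal the channel outputs of each part separately. Also reveal the remainder, and every block in which the number of primary deletions is not exactly one.

Let $z$ be a conditionally independent copy of $x$ given this information. The output $\hat x$ of any decoder is a function of the revealed information, so

$$2\,\mathbb E\,d_L(\hat x,x)=\mathbb E\,d_L(\hat x,x)+\mathbb E\,d_L(\hat x,z)\ge\mathbb E\,d_L(x,z).$$

The common remainder does not affect $d_L(x,z)$, and the pairs of blocks satisfy the assumptions of Lemma 8. In a block with one primary deletion, $z^j$ is the output of a randomized decoder for the model of Section IV. Hence

$$Np(1-p)^{N-1}(1-\sigma_N)\le\varepsilon\le Np.$$

Lemma 8 gives $n\mathsf P^*_{\rm err}\ge M(\varepsilon-C\varepsilon^2-Cq^{-N/2})$. Divide by $np$, and note that $Np$, $N/n$, and $q^{-N/2}/(Np)$ are all at most $C\sqrt p$. ∎

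**Theorem 10.** Let $p$ be small, $n\ge1/p$, and $R=\lfloor\frac1{16}\log_2(1/p)\rfloor$.

1. For every $\rho$, we have $G_1\le\rho u_R^2+Cp^{1/5}$.
2. If $\rho<1/q$, then $G_t\le Cp^{c/t}$ for all $t\ge1$.
3. If $\rho=1/q$, then $G_t\le Ct\,\dfrac{\log\log(1/p)}{\log(1/p)}$ for all $t\ge1$.

*Proof:* For $t>R$, parts 2 and 3 are trivial when $C$ is large. So let $t\le R$, which gives $2^{t+3R}\le p^{-1/4}$. Let $\Pr'$ and $\mathbb E'$ refer to conditioning on $R<I\le N-R$, an event of probability $1-2R/N$. Theorem 7 and Lemma 9 give

$$G_t\le{\Pr}'\{L>R\}+Cp^{1/5}.$$

By Lemma 5, $\Pr'\{L_j>r\}=\rho u_r^2$ for $r\le R$. This proves part 1.

Put $\bar L_j=\min\{L_j,R\}$, so that $L>R$ implies $\sum_j\bar L_j\ge R$. If $\rho<1/q$, Claim 3 gives $\mathbb E'e^{c\bar L_j}\le C$ for a suitable $c$. By convexity, $\mathbb E'\exp(\frac ct\sum_j\bar L_j)\le C$. Markov's inequality gives $\Pr'\{L>R\}\le Ce^{-cR/t}$, which proves part 2.

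If $\rho=1/q$, then $\mathbb E'\bar L_j=\sum_{r<R}\rho u_r^2\le C\log R$. Markov's inequality now proves part 3. ∎

Part 1 and Claim 3 yield an explicit bound.

**Corollary 11.** For one auxiliary channel and fixed $\rho$,

$$
\liminf_{p\to0}\ \liminf_{n\to\infty}\ \frac{\mathsf P^*_{\rm err}}p\ \ge\ 1-\frac{(q\rho-1)_+^2}{(q-1)^2\rho}.
$$

For $q=2$ and $p_2=1-\rho\le1/2$, the right side is $p_2(3-4p_2)/(1-p_2)$. For general $q$, it is $\frac{q+1}{q-1}p_2+O(p_2^2)$ as $p_2\to0$. The same coefficient $\frac{q+1}{q-1}$ appears in [1] as the contribution of two deletions in the same run.

## VI. A Matching Decoder for Two Deletion Channels

In this section $t=1$ and $w=w_1$. A locked position shows that a deletion occurred nearby, but the decoder must also find its exact place without knowing how $y$ and $w$ are aligned. We show that this is possible often enough.

### A. The Insertion Decoder

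A *gap* of $y$ is the space between two consecutive symbols. It is *correct* if the primary channel deleted a $0$ between these two symbols.

**Definition 12. The insertion decoder.** Let $\pi_i$ be the conditional probability, given $(y,w)$, that gap $i$ is correct. The *insertion decoder* inserts one $0$ into each gap of $y$ with $\pi_i>1/2$.

The *score* of a set of gaps is the number of its correct gaps minus the number of its other gaps. Among all rules that choose gaps from $(y,w)$, the insertion decoder has the largest expected score, namely

$$g(n)\triangleq\mathbb E\sum_i(2\pi_i-1)_+.$$

This quantity is easier to estimate when the length of $x$ is random and hidden from the decoder. The next lemma transfers such an estimate to every fixed length.

**Lemma 13.** We have $G_1\ge g(n)/(np)$. Moreover, let $\bar g$ be the largest expected score when the length of $x$ is hidden and random, with finite mean $\bar n$. Then for every $n\ge1$,

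$$\bar g\le\frac{\bar n}n\,(g(n)+1)+n.$$

*Proof:* The insertions into correct gaps alone produce a subsequence of $x$, and each other insertion increases the distance by at most one. The expected distance is therefore at most $np-g(n)$.

For an input of length $n+m$, reveal where the first $n$ symbols end in both outputs. This cannot decrease the largest expected score. It leaves two independent problems and at most one gap between them, so $g(n+m)\le g(n)+g(m)+1$. Since $g(r)\le r$, it follows that $g(k)\le\frac kn(g(n)+1)+n$ for all $k$. Finally, reveal the random length and average this inequality. ∎

Give $x$ a geometric length, and discard the positions deleted by both channels. Each remaining position is a *column*, which consists of a symbol and a type. The type is $\mathsf B$ if both channels retain the symbol, $\mathsf Y$ if only $y$ contains it, and $\mathsf W$ if only $w$ contains it. Put

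$$\eta\triangleq\frac{p\rho}{1-p+p\rho}\in[p\rho,\,p].$$

The columns are independent and their symbols are uniform. The types $\mathsf B,\mathsf Y,\mathsf W$ are independent of the symbols and have probabilities $(1-\eta)\rho$, $(1-\eta)(1-\rho)$, and $\eta$. The number of columns equals $k$ with probability $(1-s)s^k$, for some $s<1$. We have $\bar n\le2/(1-s)$ for $p\le1/2$, and $\bar n\to\infty$ as $s\to1$. No constant below depends on $s$.

A *configuration* $\beta$ is a finite sequence of columns, and its *output* is the pair $o(\beta)=(y(\beta),w(\beta))$. Let $\mu(\beta)$ be the product of its column probabilities. We consider only configurations with $\mu(\beta)>0$. Define

$$\mu_s(\beta)=s^{|\beta|}\mu(\beta),\qquad Z(o)=\sum_{\beta:\,o(\beta)=o}\mu_s(\beta).$$

The true configuration $\omega$ has law $(1-s)\mu_s$. Summing over prefixes and suffixes gives, for every nonempty configuration $\beta$,

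$$\mathbb E\,\#\{\text{occurrences of }\beta\text{ as a factor of }\omega\}=\frac{\mu_s(\beta)}{1-s}.\tag{1}$$

Let $\omega'$ be a conditionally independent copy of $\omega$ given $o(\omega)$. Suppose that $\omega=\alpha\beta\gamma$ and $o(\beta')=o(\beta)$. We say that $\omega'$ *replaces $\beta$ by $\beta'$* if $\omega'=\alpha'\beta'\gamma'$ with $o(\alpha')=o(\alpha)$ and $o(\gamma')=o(\gamma)$. Concatenation gives $Z(o(\omega))\ge Z(o(\alpha))Z(o(\beta))Z(o(\gamma))$, and therefore

$$\Pr\{\omega'\text{ replaces }\beta\text{ by }\beta'\mid\omega\}\le\frac{\mu_s(\beta')}{Z(o(\beta))}.\tag{2}$$

### B. Detours

We next show that $\omega'$ rarely stays away from the true alignment for long. For a pair of words, put $\nu(u,v)=q^{-|u|-|v|}$, and extend $\nu$ to sets of pairs by summation.

The following claim separates true outputs from independent words. For binary words, correlation tests of this kind appear in [9] and [10]. Appendix B proves the version that we need.

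**Claim 14.** For small $p$ and every $m\ge1$, there is a set $\mathcal T_m$ of pairs of words with the following properties, for a common constant $c$.

1. $\nu(\mathcal T_m)\le Ce^{-2cm}$.
2. If $\beta$ consists of $m$ independent columns, with one specified column conditioned to have type $\mathsf W$, then $\Pr\{o(\beta)\notin\mathcal T_m\}\le Ce^{-cm}$.

The *path* of a configuration starts at $(0,0)$ and takes the steps $(1,1)$, $(1,0)$, $(0,1)$ for the types $\mathsf B,\mathsf Y,\mathsf W$, respectively. A configuration is determined by its path and its output.

**Definition 15. Detours.** A *detour* consists of distinct configurations $\beta,\beta'$ and a marked $\mathsf W$ column of $\beta$, such that $o(\beta)=o(\beta')$ and the two paths have no common vertex other than their endpoints. Its *length* is $|\beta|$ and its *weight* is $\mu_s(\beta)\mu_s(\beta')/Z(o(\beta))$.

Let $H_m$ be the total weight of the detours of length $m$. Let $H'_m$ be the total weight of those among them in which $\beta'$ also has a $\mathsf W$ column.

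**Lemma 16.** There is a constant $c_0>0$ such that, for small $p$,

$$H_m\le Ce^{-c_0m},\qquad H'_m\le C\eta e^{-c_0m}.$$

*Proof:* Write $o=o(\beta)$, and let $c$ be the constant of Claim 14. In the first two cases we use $\sum_{\beta'}\mu_s(\beta')\le Z(o)$.

**Case 1: $o\notin\mathcal T_m$.** Summing over the place of the mark, the total weight is at most $Cm\eta e^{-cm}$.

**Case 2: $o\in\mathcal T_m$ and $Z(o)\le\eta e^{cm}\nu(o)$.** Each such output contributes at most $mZ(o)$. The total is again at most $Cm\eta e^{-cm}$.

**Case 3: $Z(o)>\eta e^{cm}\nu(o)$.** Fix the type sequences of $\beta$ and $\beta'$. Let $P,P'$ be their probabilities, let $k,k'$ be their numbers of $\mathsf B$ columns, and let $(i,j)$ be the common endpoint of the paths.

The $\mathsf B$ columns define two increasing matchings between the $i$ positions of $y(\beta)$ and the $j$ positions of $w(\beta)$. The paths share no step, so the matchings share no edge. Their union has no cycle, because on a cycle they would be two different increasing bijections between the same two sets. Hence exactly $q^{i+j-k-k'}$ outputs agree with both type sequences. (A related count for pairs of embeddings appears in [10].) Summing over these outputs,

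$$
\sum\frac{\mu(\beta)\mu(\beta')}{\nu(o)}=q^{i+j-k-k'}\cdot Pq^{-(i+j-k)}\cdot P'q^{-(i+j-k')}\cdot q^{i+j}=PP'.
$$

So these type sequences contribute at most $\eta^{-1}e^{-cm}PP'$.

An infinite path with independent steps visits $(i,j)$ at most once, so the sum of $P'$ is at most $1$. Such a visit takes at most $i+j\le2m$ steps, so the sum is at most $2m\eta$ if $\beta'$ must have a $\mathsf W$ column. The sum of $P$ over marked type sequences is at most $m\eta$. Case 3 therefore contributes at most $me^{-cm}$ to $H_m$ and at most $2m^2\eta e^{-cm}$ to $H_m'$.

The lemma follows with $c_0=c/2$. ∎

### C. Deletions That Can Be Located

To control short detours, we restrict attention to deletions at the center of a particular pattern. Fix an integer constant $C_1\ge3$ with $e^{-c_0C_1/2}\le q^{-3}$. For an integer $\ell\ge8/\rho$, to be chosen later, put

$$h=\lceil\rho\ell/2\rceil,\qquad D=C_1\ell,\qquad R=6D+\lceil(6/c_0)\ln(1/\eta)\rceil.$$

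We assume $R\eta\le1/4$, which will hold for our choices of $\ell$.

**Definition 17. Promising columns.** Column $e$ of $\omega$ is *promising* if the window of columns $[e-R,e+R]$ exists and satisfies the following conditions.

1. Column $e$ is the only $\mathsf W$ column in the window.
2. The $2\ell+5$ columns centered at $e$ spell $0^\ell\,11011\,0^\ell$. The four ones have type $\mathsf B$, and each flank $0^\ell$ has at least $h$ columns of type $\mathsf B$.
3. If $\rho\ge1/q$, then $e$ is $R$-locked in the word spelled by $\omega$, where $S$ is the set of $\mathsf B$ and $\mathsf W$ columns.

A promising column is *missed* if $\omega'$ has no $\mathsf W$ column with symbol $0$ in the same gap of $y$.

To treat both ranges of $\rho$ together, define

$$
(U,\lambda)=\begin{cases}\big((\delta+R^{-1/2})^2,\ \eta\big),&\rho\ge1/q,\\(1,\ 1),&\rho<1/q.\end{cases}
$$

**Lemma 18.** Consider a window of $2R+1$ independent columns.

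1. Its center is promising with probability $A\ge c\eta q^{-2\ell}U$.
2. Conditioned on any values of $m\le R/2$ consecutive columns that include the center, the center is promising with probability at most $Cm^2U$.

*Proof:* Condition 1 has probability $\eta(1-\eta)^{2R}\ge\eta/2$. Given this condition, every other column has type $\mathsf B$ with probability $\rho$. By Chebyshev's inequality, each flank has at least $h$ such columns with probability at least $1/2$. Thus Condition 2 has conditional probability at least $cq^{-2\ell}$. This proves part 1 for $\rho<1/q$, where part 2 is trivial.

Let $\rho\ge1/q$, and consider the two scans from the proof of Lemma 5. Under Condition 2, each queue holds $0,1,1$ after two steps. The zeros of the flank cannot remove a $1$, so the queue is nonempty throughout the flank. It survives the remaining steps with probability at least $u_R$. Claim 3 gives $u_R^2\ge cU$, which proves part 1.

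For part 2, we may also condition on the absence of $\mathsf W$ columns among the unprescribed columns. When a scan leaves the prescribed columns, its queue has length at most $m$, and at least $\lceil R/2\rceil$ steps remain. Both scans survive with probability at most $u_{\lceil R/2\rceil}(m)^2\le Cm^2U$. ∎

**Lemma 19.** The expected number of missed columns is at most $\kappa A/(1-s)$, where

$$\kappa=C\Big(\eta^2R+\ell^8\eta+\frac\lambda\eta\,\ell^8q^{-\rho\ell/2}\Big).$$

*Proof:* If $e$ is missed, its step is not on the path of $\omega'$. Take the last common vertex of the two paths before this step and the first one after it. The pieces $\beta$ of $\omega$ and $\beta'$ of $\omega'$ between these vertices form a detour marked at $e$. By (1) and (2), the expected number of times a given detour arises in this way is at most its weight divided by $1-s$. We omit the factor $1/(1-s)$ below and write $m=|\beta|$.

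If $\rho\ge1/q$ and $m\le R/2$, then $\beta'$ has a $\mathsf W$ column. Otherwise $w(\beta)=w(\beta')$ would be a subsequence of $y(\beta')=y(\beta)$. The latter is the word spelled by $\beta$ without column $e$, which contradicts Condition 3.

**Case 1: $m>R/2$.** By Lemma 16, the contribution is at most $Ce^{-c_0R/2}\le C\eta^3q^{-2\ell}$.

**Case 2: $D<m\le R/2$.** The bound (2) does not depend on the columns outside $\beta$. We can therefore apply (1) to the whole window and sum over those columns by Lemma 18. With Lemma 16 and the observation above, the contribution is at most

$$C\lambda U\sum_{m>D}m^2e^{-c_0m}\le C\lambda Ue^{-c_0D/2}\le C\lambda Uq^{-3\ell}.$$

**Case 3: $m\le D$.** Let $\alpha$ and $\gamma$ be the $\ell+2$ columns of $\omega$ immediately before and after $\beta$. The factor $\alpha\beta\gamma$ contains the pattern of Condition 2 and has length at most $3D\le R/2$. The configuration $\alpha\beta'\gamma$ has the same output, and all its $\mathsf W$ columns lie in $\beta'$. It thus belongs to the set $\mathcal F$ of configurations $\zeta$ of length at most $4D$ such that:

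- $y(\zeta)$ has a factor $0^\ell1111\,0^\ell$ whose middle gap contains no $\mathsf W$ column with symbol $0$;
- $w(\zeta)$ has a factor $0^h11011\,0^h$;
- if $\rho\ge1/q$, then $\zeta$ has a $\mathsf W$ column.

Summing over the rest of the window gives a factor of at most $CD^2U$, by Lemma 18. The configuration $\zeta=\alpha\beta'\gamma$ determines $\alpha,\beta',\gamma$. For fixed $\beta'$, the sum of $\mu_s(\beta)/Z(o(\beta))$ over the marked $\beta$ with $|\beta|\le D$ and $o(\beta)=o(\beta')$ is at most $D$. So this case contributes at most $CD^3U\mu(\mathcal F)$.

To bound $\mu(\mathcal F)$, let the *span* be the interval of columns from the first to the last symbol of the factor $0^\ell1111\,0^\ell$. Consider the five columns that give $11011$ in the factor of $w(\zeta)$.

- Suppose all five lie in the span. A single insertion into $0^\ell1111\,0^\ell$ creates the subsequence $11011$ only if it is a $0$ in the middle gap, and this is excluded. So $\zeta$ has at least two $\mathsf W$ columns.
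- Suppose one of the five lies outside the span. Then one entire flank $0^h$ lies outside the span, so $h$ further symbols are prescribed.

There are at most $(4D)^3$ choices for the length of $\zeta$ and the places of the two factors in its outputs. Given these and the types, the symbols have probability at most $q^{-2\ell}$ in the first situation and at most $q^{-2\ell-h}$ in the second. The types include one $\mathsf W$ column with probability at most $4D\eta$, and two with probability at most $(4D\eta)^2$. Hence

$$\mu(\mathcal F)\le(4D)^5q^{-2\ell}\big(\eta^2+\lambda q^{-h}\big).$$

Add the three contributions and divide by $A\ge c\eta q^{-2\ell}U$. Since $U\ge1/R$ and $D=C_1\ell$, the stated bound follows. ∎

We can now prove the main result.

**Theorem 20.** Let $x$ be uniform in $\Sigma_q^n$, and let it be sent independently over $\mathsf{Del}(p)$ and $\mathsf{Del}(1-\rho)$.

1. There are $c,C,p_0>0$, depending only on $q$, such that for $1/q\le\rho\le1$, $0<p\le p_0$, and $n\ge p^{-2}$,
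$$c\Big((\rho-\tfrac1q)^2+\frac1{\log(1/p)}\Big)\le G_1\le C\Big((\rho-\tfrac1q)^2+\frac1{\log(1/p)}\Big).$$
2. For $0<\rho<1/q$, there are $c,C,p_0>0$, depending only on $q$ and $\rho$, such that $p^C\le G_1\le p^c$ for each $0<p\le p_0$ and all sufficiently large $n$.

In both cases, the insertion decoder achieves the lower bound on the gain.

*Proof:* The upper bounds follow from Theorem 10 and Claim 3.

For the lower bounds, we first choose $\ell$ so that $\kappa\le1/4$.

- If $\rho\ge1/q$, then $\lambda=\eta$. Take $\ell$ to be a large constant, so that the last term of $\kappa$ is at most $1/8$. The other terms tend to zero with $p$.
- If $\rho<1/q$, take $\ell=\lceil(4/\rho)\log_q(1/\eta)\rceil$. Then $q^{-\rho\ell/2}\le\eta^2$, so $\kappa\le C\eta\log^8(1/\eta)$.

In both cases $R\le C\log(1/p)$, so $R\eta\le1/4$ for small $p$.

Distinct promising columns lie in distinct gaps of $y$. Given $\omega$, a promising column in gap $i$ is not missed with probability at most $\pi_i$, where $\pi_i$ now refers to the random-length model. Using $(2\pi_i-1)_+\ge2\pi_i-1$ on these gaps, together with (1) and Lemma 19, we get

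$$\bar g\ge\mathbb E\,\#\text{promising}-2\,\mathbb E\,\#\text{missed}\ge\frac{A\,(s^{2R+1}-1/2)}{1-s}.$$

Divide by $\bar n\le2/(1-s)$ and let $s\to1$. Lemma 13 gives $(g(n)+1)/n\ge A/4$ for every $n$, and so

$$G_1\ge\frac{g(n)}{np}\ge\frac A{4p}-\frac1{np}\ge cq^{-2\ell}U-\frac1{np}.$$

If $\rho\ge1/q$, then $\ell$ is constant, $U\ge\delta^2+c/\log(1/p)$, and $1/(np)\le p$ is negligible. If $\rho<1/q$, then $q^{-2\ell}U\ge cp^{8/\rho}$. This proves both lower bounds. ∎

## VII. Conclusion

For a long uniform word and a primary deletion probability that tends to zero, a second deletion channel improves on the lazy decoder by a constant factor exactly when it retains more than a fraction $1/q$ of the symbols. The gain is polynomially small below this threshold, of order $1/\log(1/p)$ at it, and, in the limit, of order $(\rho-1/q)^2$ above it. The following questions remain open.

1. Find the exact limiting gain for $\rho>1/q$. Theorem 20 determines it only up to a constant factor.
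2. Decide whether parts 2 and 3 of Theorem 10 have the right dependence on $t$. We proved matching bounds only for one auxiliary channel.
3. Determine whether a threshold remains when the channels also insert or substitute symbols.

## Appendix A

*Proof of Claim 3:* Part 1 is the gambler's ruin formula $\lim_r u_r=(1-b/a)_+$. For part 2, survival forces the sum of $r$ steps to be nonnegative, so Hoeffding's inequality gives $u_r\le e^{-\delta^2r/2}$.

For part 3, note that $a\ge1/(2q)$ and $\varphi\triangleq b/a\le1$. Start the walk $X$ at $k<H$, and let $T$ be its first visit to $\{0,H\}$. Then

$$P_{k,H}\triangleq\Pr\{X_T=H\}=\frac{\sum_{j=0}^{k-1}\varphi^j}{\sum_{j=0}^{H-1}\varphi^j}\le k\Big(1-\varphi+\frac1H\Big)=k\Big(\frac\delta a+\frac1H\Big).$$

Until time $T$, the process $X_j^2-aj$ is a submartingale, so $a\,\mathbb ET\le H^2P_{k,H}$. With $H=\lceil\sqrt r\rceil$, we get

$$u_r(k)\le P_{k,H}+\Pr\{T>r\}\le(1+4/a)P_{k,H}.$$

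This proves the upper bound for $k<H$. For $k\ge H$ it is trivial.

For the lower bound, part 1 gives $u_r\ge\delta/a\ge\delta$. Next take $H=\lceil2\sqrt r\rceil$, and note that $P_{1,H}\ge1/H$. By Kolmogorov's inequality, the walk started at $H$ reaches $0$ within $r$ steps with probability at most $r/H^2\le1/4$. Hence $u_r\ge3/(4H)\ge1/(4\sqrt r)$. ∎

## Appendix B

*Proof of Claim 14:* Let $f(0)=1$, $f(1)=-1$, and $f=0$ on all other symbols. Let $K$ be a large integer constant and $\Delta=K^{0.6}$. For words with $|u|=K$ and $|v|\le K$, define

$$F(u,v)=\sum_{i=1}^Kf(u_i)\sum_{j\in[|v|]:\ |j-\rho i|\le\Delta}f(v_j),$$

and let $\mathcal S$ be the set of such pairs with $F(u,v)\ge\rho K/q$.

First let $u$ and $v$ be independent and uniform, with $|v|$ fixed. Each inner sum has at most $3\Delta$ terms. By Hoeffding's inequality, all inner sums have absolute value at most $K^{0.4}$, except with probability $2Ke^{-K^{0.2}/6}$. Given such a $v$, the same inequality bounds the probability of $\mathcal S$ by $\exp(-\rho^2K^{0.2}/(2q^2))$. Summing over $|v|$, we get for large $K$ that

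$$\nu(\mathcal S)\le\frac1{16(K+1)^2}.$$

Next let $(u,v)$ be the output of $K$ independent columns. Except with probability $K\eta+K/\Delta^2$, there is no $\mathsf W$ column, and the number of $\mathsf B$ columns among the first $i$ is within $\Delta$ of $\rho i$ for every $i$. The second term comes from Kolmogorov's inequality.

Condition on such types, and let $x_1,\dots,x_K$ be the symbols of the columns. Then $F$ is a sum of at most $3K\Delta$ products $f(x_i)f(x_{i'})$, and it includes $f(x_i)^2$ for every $\mathsf B$ column $i$. For large $K$, its mean satisfies

$$\mathbb EF\ge\frac2q(\rho K-\Delta)\ge\frac{3\rho K}{2q}.$$

Products with different unordered pairs of indices are uncorrelated, and each pair occurs at most twice. The variance is thus at most $6K\Delta$. By Chebyshev's inequality, we can choose $K$ large and then $p$ small so that, without conditioning, $(u,v)\notin\mathcal S$ with probability at most $1/16$.

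Finally, put $k=\lfloor m/K\rfloor$. Let $\mathcal T_m$ consist of the coordinatewise concatenations of $k+1$ pairs of words of length at most $K$, such that at least $k/2$ of the first $k$ pairs lie in $\mathcal S$. The weight $\nu$ is multiplicative, and the pairs of words of length at most $K$ have total weight $(K+1)^2$. Therefore

$$\nu(\mathcal T_m)\le(K+1)^2\,2^k\big(\nu(\mathcal S)(K+1)^2\big)^{k/2}\le(K+1)^2\,2^{-k}.$$

Split $\beta$ into $k$ blocks of $K$ columns and a remainder. If $o(\beta)\notin\mathcal T_m$, then at least $k/2-1$ of the blocks without the conditioned column have outputs outside $\mathcal S$. This has probability at most $2^k16^{1-k/2}=16\cdot2^{-k}$. Both properties follow with $c=(\ln2)/(2K)$. ∎

## References

[1] O. Sabary, D. Bar-Lev, Y. Gershon, A. Yucovich, and E. Yaakobi, "On the decoding error weight of one or two deletion channels," arXiv:2201.02466.

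[2] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Near-optimal average-case approximate trace reconstruction from few traces," arXiv:2107.11530.

[3] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Approximate trace reconstruction from a single trace," arXiv:2211.03292.

[4] Z. Chase and Y. Peres, "Approximate trace reconstruction of random strings from a constant number of traces," preprint, 2021.

[5] L. Hartung, N. Holden, and Y. Peres, "Trace reconstruction with varying deletion probabilities," arXiv:1708.02216.

[6] S. Diggavi and M. Grossglauser, "On transmission over deletion channels," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2001.

[7] M. Mitzenmacher, "A survey of results for deletion channels and related synchronization channels," *Probability Surveys*, vol. 6, 2009.

[8] Y. Peres and A. Zhai, "Average-case reconstruction for the deletion channel: subpolynomially many traces suffice," arXiv:1708.00854.

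[9] N. Holden, R. Pemantle, Y. Peres, and A. Zhai, "Subpolynomial trace reconstruction for random strings and arbitrary deletion probability," *Mathematical Statistics and Learning*, vol. 2, 2019.

[10] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234.
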